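# The Exact Sample Complexity of Active Model Estimation in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent explores an unknown Markov decision process (MDP) along a single trajectory and must return, with probability $1-\delta$, a transition model that is $\epsilon$-accurate in $\ell_1$. For ergodic MDPs, Tarbouriech et al. (2020) bounded the number of steps by $\widetilde O(L_\star^2/\epsilon^2+\Theta/\epsilon^{6/5})$, where $L_\star$ is the value of a surrogate objective. We identify the exact leading constant $\tau$ and show that it is the value of a convex program. We give an algorithm that needs $\tau/\epsilon^2+O(\log^2(1/\epsilon))$ steps in every communicating MDP, with an instance-dependent constant in the remainder, and we prove a local minimax lower bound of $\tau/\epsilon^2-O(1)$. The remainder can be lowered to any rate that grows faster than $\log(1/\epsilon)$, but not to $O(\log(1/\epsilon))$. A second algorithm comes within any prescribed factor of $\tau$, with a lower-order term that is polynomial in the size and diameter of the MDP at every budget.

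## 1 INTRODUCTION

An agent that has not yet been given a task can still use its time to learn how its environment behaves. Such *reward-free* exploration has been studied with several goals, including covering the state space (Hazan et al., 2019), estimating quantities attached to states (Tarbouriech and Lazaric, 2019), and preparing to plan for arbitrary rewards (Jin et al., 2020). Tarbouriech et al. (2020) took the transition model itself as the goal and called the problem ModEst. After $n$ steps, their algorithm FW-ModEst has error $\widetilde O(L_\star/\sqrt n+\Theta/n^{5/6})$. Here $L_\star$ is the optimum of a surrogate derived from Bernstein's inequality. The guarantee requires an ergodic MDP and a known lower bound $\eta$ on the optimal visitation frequencies.

Tarbouriech et al. (2021) removed ergodicity with the sample collection algorithm GOSPRL, whose bound pays a factor of the diameter for each required sample. Gu et al. (2026a) approximate the worst-case surrogate within any factor in communicating MDPs. They keep the frequency floor and the $\widetilde O(n^{-1/3})$ surrogate gap, which corresponds to the same $n^{-5/6}$ error term. Gu et al. (2026b) give a Bayesian variant for squared error. Related work treats direct sampling of several distributions (Shekhar et al., 2020), prescribed coverage in episodic MDPs (Al-Marjani et al., 2023), and estimation under a given logging policy (Banerjee et al., 2022; Su et al., 2025). None of these results determines the optimal constant for ModEst.

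In this paper we optimize the probability of success directly. We then ask how many steps a learner needs beyond the optimal Gaussian design. For fixed-width estimation of a mean, this question is classical (Chow and Robbins, 1965; Simons, 1968), and our three-stage design is in the spirit of Hall (1981). In an MDP there are two further difficulties: the feasible allocations depend on the unknown model, and the visit counts are correlated with the estimation errors.

Our contributions hold for both the average and the worst-case error. **1)** We identify the exact constant $\tau$ as the value of a convex program. The surrogate allocation can be worse by an unbounded factor. **2)** We give an algorithm with error at most $\sqrt{\tau/n}+O(n^{-3/2}\log^2 n)$ in every communicating MDP. It needs no frequency floor. **3)** We prove lower bounds, over all exploration rules and all estimators, that match the constant and characterize the attainable orders of the remainder. **4)** We give a finite-sample bound with polynomial constants that implies the guarantee of FW-ModEst.

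## 2 PROBLEM FORMULATION

The MDP has $S$ states, $A$ actions, a fixed initial state and an unknown kernel $p$. Let $\mathcal X$ be the set of state-action pairs. For $x=(s,a)$, write $p_x=p(\cdot\mid s,a)$. Throughout, the MDP is *communicating*: its diameter $D$, the largest optimal expected travel time between two states, is finite. Let $\Gamma$ be the largest support size of a row $p_x$.

The error of an estimate $\widehat p$ is $\|\widehat p-p\|$, where $\|\cdot\|$ is either of the norms
$$
\|u\|_{\mathcal E}=\frac1{SA}\sum_x\|u_x\|_1,\qquad \|u\|_{\mathcal W}=\max_x\|u_x\|_1 .
$$
We fix one of them and a level $\delta\in(0,1)$. The Euclidean norm is written $|\cdot|$. A *strategy* receives a budget $n$, acts for $n$ steps and outputs a kernel $\widehat p_n$. It may randomize and may ignore steps it does not need.

**Definition 1.** Let $\epsilon_n(p)$ be the smallest $\epsilon$ with $\mathbb P_p(\|\widehat p_n-p\|\le\epsilon)\ge1-\delta$. The *sample complexity* $\mathcal C_p(\epsilon,\delta)$ is the smallest $n_0$ such that $\epsilon_n(p)\le\epsilon$ for all $n\ge n_0$.

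**Discussion.** This is the criterion of Tarbouriech et al. (2020), except that we also require success at all larger budgets. Our upper bounds therefore apply to their definition.

Call a pair *noisy* if it has at least two possible successors, and let $\mathcal N$ be the set of noisy pairs. We assume $\mathcal N\ne\emptyset$, since a deterministic MDP is learned by visiting each pair once. The *face* $\mathcal P$ of $p$ is the set of kernels with the same support as $p$. It is an open subset of $p+H$, where $H$ is the space of arrays that vanish off this support and have zero row sums. Let $d=\dim H$.

### 2.1 An Exact Convex Objective Function

A *flow* for a kernel $q$ is a vector $m\in\mathbb R_+^{\mathcal X}$ such that $\sum_a m_{(s,a)}=\sum_xq_x(s)m_x$ for every state $s$. Its *mass* is $\sum_xm_x$. Flows of mass one are the stationary state-action distributions.

Let $Z_x$ be independent centered Gaussian vectors with covariances $\Sigma_x(q)=\operatorname{diag}(q_x)-q_xq_x^\top$, and set
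$$
F_q(m)=\mathbb P\big(\|(Z_x/\sqrt{m_x})_x\|\le1\big).
$$
Deterministic pairs contribute zero to the norm, and $F_q(m)=0$ if $m_x=0$ at a noisy pair. Our complexity measure is
$$
\tau(q)=\min\Big\{\sum_xm_x:\ m\text{ is a flow for }q,\ F_q(m)\ge1-\delta\Big\}.\tag{$\star$}
$$

**Proposition 1.** The function $F$ is smooth on $\mathcal P\times(0,\infty)^{\mathcal N}$. On this set, $\partial F/\partial m_x>0$ for every $x\in\mathcal N$, and the Hessian of $\log F_q$ in $m$ is negative definite. Thus $(\star)$ is a convex program. Its minimum is attained, and every flow of mass at most $\tau(q)$ has $F_q(m)\le1-\delta$.

To compare with the surrogate, let $v_x=\sum_j\sqrt{p_x(j)(1-p_x(j))}$. Let $L_\star$ be the minimum, over flows $\lambda$ of mass one, of the average (for $\mathcal E$) or the maximum (for $\mathcal W$) of $v_x/\sqrt{\lambda_x}$. Let $\lambda_\star$ be a minimizer.

In the notation of Tarbouriech et al. (2020), $L_\star=\sqrt S\,\mathcal L_\infty(\lambda_\star)$. Their printed bounds omit this factor $\sqrt S$, which is dropped in step (c) of the proof of their Proposition 2. We compare with the corrected statement. Proposition 2 and Theorem 2 below show that the factor is necessary.

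**Proposition 2.** For $\delta\le1/2$,
$$
L_\star^2/8\le\tau(p)\le2\log(2S^2A/\delta)\,L_\star^2,\qquad L_\star^2\le(D+1)\Gamma SA .
$$
For the worst-case error and fixed $\delta$, there are two-state MDPs in which every multiple of $\lambda_\star$ that is feasible for $(\star)$ has mass $\Omega(\log A)\,\tau(p)$.

We measure a strategy by its *overhead*
$$
\Delta_n(p)=n-\tau(p)/\epsilon_n(p)^2 .
$$
For $g<n$, the inequality $\Delta_n(p)\le g$ means that the error is at most $\sqrt{\tau(p)/(n-g)}$ with probability at least $1-\delta$. We say that the overhead at $p$ is $O(k_n)$ if $\Delta_n(p)\le Kk_n$ for some $K$ and all large $n$.

## 3 LEARNING TO ATTAIN THE OPTIMAL CONSTANT

### 3.1 Setting the Stage

**Selecting a support.** With deterministic pairs, the solution of $(\star)$ need not be unique or smooth in the kernel. For $\mathcal N\subseteq B\subseteq\mathcal X$, let $\tau_B(q)\in(0,\infty]$ be the value of $(\star)$ over flows supported in $B$. Call $B$ a *basis* at $p$ if it is inclusion-minimal subject to $\tau_B(p)=\tau(p)$.

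**Lemma 1.**

(i) If $q,q'\in\mathcal P$ and $e^{-t}q\le q'\le e^tq$ entrywise, then $\tau_B(q')\le e^{(2S+1)t}\tau_B(q)$.

(ii) If $B$ is a basis at $p$, then for $q\in\mathcal P$ near $p$ the minimizer defining $\tau_B(q)$ is unique, has support exactly $B$, and is smooth in $q$.

We write $\lambda_B(q)$ for this minimizer, normalized to mass one.

**Executing a plan.** Let $B$ be the support of a nonzero flow $m$. The state marginal of $m$ is invariant under the policy $\pi_m(a\mid s)\propto m_{(s,a)}$. Hence the states occurring in $B$ split into closed irreducible classes. These classes depend only on $B$ and the face. Fix a root state in each.

A *plan* is a probability vector $\mu$ with support $B$. To *run $\mu$ for $h$ steps*, do the following for each class in turn. First travel to its root with uniformly random actions, recording nothing. Then follow $\pi_\mu$ for $\lfloor h\,\mu(\text{class})\rfloor$ recorded steps.

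Let $\nu(\mu,q)$ be the flow for $q$ with the same policy and the same class masses as $\mu$. It is smooth in $(\mu,q)$, and it equals $\mu$ when $\mu$ is a flow for $q$. Write $N_x(j)$ for the recorded transition counts, $T_x=\sum_jN_x(j)$, and $M_x=N_x-T_xp_x$.

**Lemma 2.** Fix $p$ and a plan. For all $h$, all plans $\mu$ close enough to the fixed one, and all complex $z$ in a fixed neighborhood of zero,
$$
\mathbb E\,e^{z\cdot N}=\exp\big(h\Psi_\mu(z)+\Upsilon_{\mu,h}(z)\big).
$$
Here $\Psi$ is analytic in $(\mu,z)$, and $\Upsilon_{\mu,h}$ is analytic in $z$ and uniformly bounded. Moreover,
$$
\mathbb EM=0,\qquad \mathbb ET=h\,\nu(\mu,p)+O(1),\qquad\operatorname{Cov}(M)=\bigoplus_x\mathbb E[T_x]\,\Sigma_x(p).
$$

### 3.2 The Algorithm

**Algorithm 1.** *Input:* budget $n$, level $\delta$, pilot length $k$. Set $h=\lfloor n/2\rfloor-k$ and $\beta=((\log n)/k)^{1/4}$.

1. Play uniformly random actions for $k$ steps. Let $p^0$ be the empirical kernel. Compute $\mathcal N$, $H$ and all classes from its support.
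2. Start with $B=\mathcal X$. For each deterministic pair $x$, in a fixed order, delete $x$ from $B$ if $\tau_{B\setminus\{x\}}(p^0)\le\tau(p^0)+\beta$.
3. Run $\mu_1=\lambda_B(p^0)$ for $h$ steps, obtaining counts $N^{(1)}$. Set $p^1_x=N^{(1)}_x/T^{(1)}_x$ for noisy $x$, and $p^1_x=p^0_x$ otherwise.
4. Run $\mu_2=2\lambda_B(p^1)-\nu(\mu_1,p^1)$ for $h$ steps, obtaining counts $N^{(2)}$.
5. Draw a standard Gaussian vector $G$ in $H$. Return $p^0_x$ for deterministic pairs, and for noisy pairs return
$$
\widehat p_x=p^1_x+\frac{N^{(2)}_x-T^{(2)}_xp^1_x}{2h\,\lambda_B(p^1)_x}+\frac{\sqrt k}{h}\,G_x .\tag{1}
$$

The algorithm returns an arbitrary kernel if a step is undefined, if the total travel time would exceed $k$, or if (1) is not a kernel. It therefore uses at most $n$ steps.

The second plan compensates for the allocation error of the first. The denominator in (1) is the planned number of visits, which makes the estimate affine in the last counts. The small Gaussian term removes lattice effects.

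### 3.3 Sample Complexity

**Theorem 1.** Let $k_n$ be integers with $k_n/\log n\to\infty$ and $k_n=o(n)$. In every communicating MDP, Algorithm 1 with $k=k_n$ has overhead $O(k_n)$. In particular, with $k_n=\lceil\log^2n\rceil$,
$$
\epsilon_n(p)\le\sqrt{\frac{\tau(p)}n}+O\Big(\frac{\log^2n}{n^{3/2}}\Big),\qquad
\mathcal C_p(\epsilon,\delta)\le\frac{\tau(p)}{\epsilon^2}+O\big(\log^2(1/\epsilon)\big).
$$
The implied constants depend on $p$ and $\delta$.

**Theorem 2.**

(a) For every communicating $p$ and every neighborhood $U$ of $p$ in its face, there is $K$ such that, for all large $n$, every strategy satisfies
$$
\sup_{q\in U}\Delta_n(q)>-K .
$$
Moreover, for every strategy and every sequence $g_n\to\infty$, some fixed $q\in U$ has $\Delta_n(q)>-g_n$ infinitely often.

(b) If $\liminf k_n/\log n<\infty$, no strategy has overhead $O(k_n)$ in every communicating MDP with $S=A=2$.

(c) Let $\delta<1/2$ and $1\le k_n=o(\sqrt n)$. Suppose a strategy has overhead $O(k_n)$ in every communicating MDP with $S=A=2$. Then there is $c>0$ such that, for each large $n$, one of these MDPs has $D\le3$ and $\epsilon_n\ge c/k_n$.

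**Model estimation performance.** If $\Delta_n(q)>-K$, then $\mathcal C_q(\epsilon,\delta)>\tau(q)/\epsilon^2-K$ at $\epsilon=\sqrt{\tau(q)/(n+K)}$. So $\tau$ is the optimal constant, and no strategy saves more than a bounded number of steps throughout a neighborhood. Theorems 1 and 2(b) also settle the remainder: *overhead $O(k_n)$ is attainable in all communicating MDPs if and only if $k_n/\log n\to\infty$.*

Compared with FW-ModEst, the leading term carries no logarithm of $n$, and the second term of the error falls from $n^{-5/6}$ to $n^{-3/2}\log^2n$. This may be surprising, because visit counts fluctuate by order $\sqrt n$. The proof shows that the first-order effect of these fluctuations is an odd function of the noise. It therefore cancels on the symmetric set $\{\|u\|\le\epsilon\}$, as the first Edgeworth term does for independent sums (Bhattacharya and Rao, 1976).

**Limitations.** Theorem 1 concerns a fixed MDP. It takes effect only once the pilot has seen every possible transition, which can require a very large budget. Theorem 2(c) shows that some non-uniformity is unavoidable: a strategy with overhead $O(k_n)$, $k_n=o(\sqrt n)$, cannot even have error $O(n^{-1/2})$ uniformly over MDPs of bounded size and diameter. A uniform guarantee therefore needs a different algorithm.

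## 4 A GUARANTEE FOR EVERY BUDGET

We use GOSPRL as a pilot. From any state of an unknown communicating MDP, it collects $b$ samples of every pair within $\widetilde O(DSAb+D^{3/2}S^2A)$ steps, with logarithmic dependence on the failure probability (Tarbouriech et al., 2021, Theorem 1).

**Algorithm 2.** *Input:* $n$, $\delta$, and $\rho\in(0,1]$. Set $\ell=\log(SAn/\delta)$ and $\delta'=\delta/(7n)$. Let $C_1$ be a large absolute constant.

1. For $\lfloor\rho n/8\rfloor$ steps, run GOSPRL with successive uniform requirements $1,2,4,\dots$, each with failure probability $\delta'/n$. Let $b$ be the last completed requirement. Let $p^0$ be the empirical kernel of the first $b$ samples of each pair, and let $D_0$ be its diameter.
2. Set
$$
\zeta=\frac{C_1D_0(S\ell)^{3/2}}{\sqrt b},\qquad f=\Big\lfloor\frac{\rho n}{C_1D_0S^2A\ell}\Big\rfloor,\qquad n'=(1-\rho/4-\zeta)n .
$$
Let $Q_q(m,\alpha)$ be the $(1-\alpha)$-quantile of $\|(Z_x/\sqrt{m_x+f})_x\|$ under covariances $\Sigma_x(q)$. Among flows for $p^0$ of mass $n'$, choose $m$ minimizing $Q_{p^0}(m,\delta-6\delta')$. Give pair $x$ the quota $u_x=\lceil m_x\rceil+f$.
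3. Repeat until all quotas are filled. Travel, without recording, to the lowest-numbered state with an unfilled quota, using a shortest-path policy of $p^0$. Then play and record pairs with unfilled quotas until the current state has none.
4. Return the empirical kernel of the recorded transitions.

The algorithm returns an arbitrary kernel if a step is undefined or the budget runs out.

**Theorem 3.** For every communicating MDP, every $n$, every $\delta\le1/2$ and every $\rho\in(0,1]$, Algorithm 2 satisfies
$$
\epsilon_n(p)\le(1+\rho)\sqrt{\frac{\tau(p)}n}+\widetilde O\Big(\frac{D^3S^4A}{\rho n}\Big).
$$
The notation $\widetilde O$ hides only absolute constants and powers of $\log(DSAn/\delta)$.

Under the assumptions of Tarbouriech et al. (2020), some policy has stationary probabilities at least $\eta$ and pseudo-spectral gap at least $\gamma_{\min}$. It mixes to accuracy $\eta/2$ in $\widetilde O(1/\gamma_{\min})$ steps (Paulin, 2015), so $D=\widetilde O(1/(\eta\gamma_{\min}))$. By Proposition 2, Theorem 3 with $\rho=1$ then implies their error bounds, with $n^{-1}$ in place of $n^{-5/6}$. We have not optimized the polynomial, which is larger than the additive cost $D^{3/2}S^2A$ of GOSPRL.

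## 5 CONCLUSION

The sample complexity of ModEst in a communicating MDP is $\tau/\epsilon^2$ up to an additive term barely larger than $\log(1/\epsilon)$, and this term cannot be made logarithmic on all instances. The best dependence on $D$, $S$ and $A$ in a uniform bound such as Theorem 3 remains open.

## A Proofs in Sect. 2

We use three published inequalities. Let $\mathcal K$ be a closed symmetric convex set, and let $Z_0$ be a standard normal variable.

- **Anderson (1955).** If two centered Gaussian laws have covariances $\mathsf C\preceq\mathsf C'$, the first gives $\mathcal K$ at least as much mass as the second.
- **Strong B-inequality** (Cordero-Erausquin et al., 2004). The standard Gaussian measure of $\operatorname{diag}(e^{t_1},\dots,e^{t_d})\mathcal K$ is log-concave in $t\in\mathbb R^d$.
- **S-inequality** (Latała and Oleszkiewicz, 1999). If a centered Gaussian law gives $\mathcal K$ mass at least $\mathbb P(|Z_0|\le z)$, it gives $t\mathcal K$ mass at least $\mathbb P(|Z_0|\le tz)$ for all $t\ge1$.

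**Proof of Proposition 1.** The function $F$ is the integral of a nondegenerate Gaussian density over the compact unit ball of $H$, so it is smooth.

Condition on all blocks other than $x$. This gives $F_q(m)=\mathbb E\,\phi_x(R\sqrt{m_x})$, where $\phi_x(r)=\mathbb P(\|Z_x\|_1\le r)$. The variable $R\ge0$ does not depend on $m_x$ and is positive with positive probability. Polar coordinates show that $\phi_x'>0$ on $(0,\infty)$. Fatou's lemma then gives $\partial F/\partial m_x>0$.

After whitening each block, $F_q(m)$ is the standard Gaussian measure of a fixed symmetric convex body whose block $x$ is dilated by $\sqrt{m_x}$. By the strong B-inequality, $\log F_q(m)=\varphi((\log m_x)_x)$ with $\varphi$ concave. Since $\nabla\varphi$ has positive entries,
$$
\nabla^2\log F_q=\operatorname{diag}(1/m)\,\big(\nabla^2\varphi-\operatorname{diag}\nabla\varphi\big)\operatorname{diag}(1/m)\prec0 .
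$$

The uniform policy is irreducible and has a positive flow, whose large multiples are feasible. The feasible set is closed, so the minimum is attained. Finally, a flow with $F_q(m)>1-\delta$ remains feasible when scaled down slightly, so its mass exceeds $\tau(q)$. ∎

**Proof of Proposition 2.** Let $t^2=2\log(2S^2A/\delta)$. A union bound over coordinates gives $\|Z_x\|_1\le tv_x$ for all $x$ with probability at least $1-\delta$. Hence $t^2L_\star^2\lambda_\star$ is feasible.

Conversely, let $m$ be optimal, and let $z>0.67$ be the median of $|Z_0|$. The S-inequality gives
$$
\mathbb E\|(Z_x/\sqrt{m_x})_x\|\le1+\mathbb E|Z_0|/z\le2.2 .
$$
Since $\mathbb E\|Z_x\|_1=\sqrt{2/\pi}\,v_x$, the left side is at least $\sqrt{2/\pi}\,L_\star/\sqrt\tau$. Thus $\tau\ge L_\star^2/8$.

Playing $x$ and returning to its state by a shortest-path policy has expected counts that form a flow. This flow has mass at most $D+1$ and is at least one at $x$. Summing these flows with weights $v_x^2\le\Gamma$ proves $L_\star^2\le(D+1)\Gamma SA$.

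For the example, let action 1 switch between the two states with probability $1/2$, and let every other action switch with probability $\theta$. Every nonnegative vector that is symmetric in the two states is a flow, so $(\lambda_\star)_x\propto v_x^2$. Also $\|Z_x\|_1$ is distributed as $v_x|Z_0|$. For $m_x=z^2v_x^2$ we get $F_p(m)=\mathbb P(|Z_0|\le z)^{2A}$. Feasibility therefore requires mass at least $2z^2=\Omega(\log A)$.

Now choose $z_0$ with $\mathbb P(|Z_0|\le z_0)^2>1-\delta$. Put $m_x=z_0^2$ on action 1 and $m_x=v_x$ elsewhere. For small $\theta$, this flow is feasible and has mass at most $2z_0^2+1$. ∎

## B Proofs in Sect. 3

The constants $c,C>0$ may change from line to line.

**Proof of Lemma 1.** (i) Let $m$ be feasible for $\tau_B(q)$. Let $m'$ be the flow for $q'$ with the same policy and class masses. By the Markov chain tree theorem, each stationary probability in a class is a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree less than $S$. Hence $m'\ge e^{-2St}m$, as in O'Cinneide (1993).

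The formula $\operatorname{Var}_{q_x}(y)=\min_c\sum_jq_x(j)(y_j-c)^2$ gives $\Sigma_x(q')\preceq e^t\Sigma_x(q)$. By Anderson's inequality, $e^{(2S+1)t}m'$ is feasible for $\tau_B(q')$.

(ii) Let $m$ attain $\tau_B(p)$. By minimality, its support is $B$. Let $\mathcal V_q\subseteq\mathbb R^B$ be the space of signed solutions of the flow equations. The left kernel of these equations consists of the functions $y$ on the states of $B$ with $y(s)=q_{(s,a)}\cdot y$ for all $(s,a)\in B$. By the maximum principle, these are the functions that are constant on each class. The rank is thus constant on $\mathcal P$, and $\mathcal V_q$ has a basis that is locally smooth in $q$.

No nonzero $u\in\mathcal V_p$ vanishes on $\mathcal N$. Otherwise we could choose its sign so that $\sum_xu_x\le0$, and move from $m$ along $u$ until a coordinate reaches zero. This would give an optimal flow with smaller support. By Proposition 1, the Hessian of $\log F_q$ is therefore negative definite on $\mathcal V_q$ for $q$ near $p$.

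The Lagrange equations on $\mathcal V_q$ are $\mathbf 1=\theta\nabla\log F_q$ and $\log F_q=\log(1-\delta)$. At $(p,m)$, differentiating in the direction $m$ shows that the restricted gradient is nonzero and that $\theta>0$. The Jacobian is a definite matrix bordered by a nonzero vector, so it is invertible. The implicit function theorem gives a smooth positive solution near $p$. By convexity it is a minimizer, and by strict concavity of $\log F_q$ on $\mathcal V_q$ it is the only one. ∎

**Proof of Lemma 2.** We use the spectral method of Nagaev (1957). The recorded runs in different classes are independent. Consider one class, with period $d_0$ and $t$ recorded steps. Its moment generating function is $(P_z^t\mathbf 1)(\text{root})$, where
$$
P_z(s,s')=\sum_a\pi_\mu(a\mid s)\,p(s'\mid s,a)\,e^{z(s,a,s')}.
$$
The matrix $P_z^{d_0}$ preserves the cyclic subclass of the root. At $z=0$, its restriction to that subclass is stochastic and primitive. So for nearby $(\mu,z)$ the restriction has a simple dominant eigenvalue $e^{d_0\chi_\mu(z)}$, with $\chi$ analytic, $\chi_\mu(0)=0$, and a uniform spectral gap.

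It follows that $e^{-t\chi_\mu(z)}(P_z^t\mathbf 1)(\text{root})$ is analytic in $z$, bounded uniformly in $(t,\mu)$, and equal to one at $z=0$. By Cauchy's estimates it stays within $1/2$ of one on a smaller fixed neighborhood, where it has a bounded analytic logarithm. Let $\Psi_\mu$ be the sum of the functions $\chi_\mu$, weighted by the class masses. Rounding the run lengths adds a bounded term to $\Upsilon$.

Differentiation gives $\mathbb EN=h\nabla\Psi_\mu(0)+O(1)$, and the ergodic theorem identifies the slope. Finally, $M$ is a sum of martingale differences. A step at $x$ affects only block $x$ and has conditional covariance $\Sigma_x(p)$. ∎

By Cauchy's estimates, Lemma 2 has two consequences.

- Each cumulant of $N$ equals $h$ times a smooth function of $\mu$, plus $O(1)$.
- The vector $X=(N-\mathbb EN)/\sqrt h$ satisfies $\log\mathbb Ee^{z\cdot X}=O(|z|^2)$ for $|z|\le c\sqrt h$. So it has bounded moments of every order, and $\mathbb P(|X|>t)\le Ce^{-ct^2}$ for $t\le c\sqrt h$.

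**Proof of Theorem 1.** All estimates hold for large $n$. Write $\Sigma_x=\Sigma_x(p)$.

① **The pilot.** Apply the tail bound above to the uniform policy, with the initial state as root. With probability $1-O(n^{-2})$, we have $|p^0-p|\le C\beta^2$, and hence $p^0\in\mathcal P$. Lemma 1(i) gives $\tau_{B'}(p^0)=(1+O(\beta^2))\tau_{B'}(p)$ for every $B'$.

There are finitely many sets $B'$, and $\beta\to0$. So each test in step 2 succeeds exactly when $\tau_{B\setminus\{x\}}(p)=\tau(p)$. Since $\tau_B$ is monotone in $B$, the resulting set is a fixed basis at $p$. With $\lambda=\lambda_B(p)$, we have $\mu_1=\lambda+o(1)$.

The travel time is a sum of at most $2S$ hitting times with geometric tails. It exceeds $k$ with probability at most $Ce^{-ck}=O(n^{-2})$. We may therefore condition on a good pilot and ignore the travel cutoff. All constants below are uniform over good pilots. Put $\nu=\nu(\mu_1,p)=\lambda+o(1)$.

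② **The first run.** Let $X=(N^{(1)}-\mathbb EN^{(1)})/\sqrt h$, and let $\mathsf C$ be its covariance. We claim that, for every real $z$,
$$
\begin{aligned}
&\mathbb E\cos(z\cdot X)=e^{-z^\top\mathsf Cz/2}+O\big((1+|z|)^6/h\big),\\
&\mathbb E\sin(z\cdot X),\quad \mathbb E[X_i\cos(z\cdot X)],\quad \mathbb E[X_iX_j\sin(z\cdot X)]\ =\ O\big((1+|z|)^3/\sqrt h\big).
\end{aligned}\tag{2}
$$
For $|z|>h^{1/6}$ this follows from the bounded moments. Otherwise, for complex $z'$ within distance one of $z$, Lemma 2 gives
$$
\mathbb Ee^{iz'\cdot X}=e^{-z'^\top\mathsf Cz'/2}\exp\big(-ih^{-1/2}\kappa_1(z')+O(|z'|^4/h)\big),
$$
where $\kappa_1$ is a real cubic form with bounded coefficients. The first factor is bounded and even. Taking the real part at $z'=z$ proves the first line of (2). The odd part in $z'$ is $O((1+|z|)^3/\sqrt h)$. By Cauchy's estimates, so are its first two derivatives at $z$. This proves the second line.

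Let $\Omega=\{|X|\le\log n\}$, whose complement has probability at most $Ce^{-c\log^2n}$. Let $Y=\sqrt h(p^1-p)$. For noisy $x$,
$$
Y_x=\frac{M^{(1)}_x/\sqrt h}{\nu_x+h^{-1/2}\sum_jX_x(j)+O(1/h)},
$$
and the numerator is linear in $X$. On $\Omega$ we therefore have $|Y|\le C|X|$ and
$$
Y=JX+h^{-1/2}Q_1(X)+O\big((1+|X|)^3/h\big).
$$
Here $J$ is linear, $Q_1$ is a homogeneous quadratic map, and $\operatorname{Cov}(JX)=\mathsf C_1+O(1/h)$ with $\mathsf C_1=\bigoplus_{x\in\mathcal N}\Sigma_x/\nu_x$.

Expand $\cos(z\cdot Y)$ around $z\cdot JX$. The first-order term is $-h^{-1/2}\sin(z\cdot JX)\,z\cdot Q_1(X)$. By (2), its mean is $O((1+|z|)^4/h)$. In the three odd expressions, replacing $Y$ by $JX$ costs $O((1+|z|)/\sqrt h)$. Hence, for $z\in H$,
$$
\begin{aligned}
&\mathbb E[\mathbb 1_\Omega\cos(z\cdot Y)]=e^{-z^\top\mathsf C_1z/2}+O\big((1+|z|)^6/h\big),\\
&\mathbb E[\mathbb 1_\Omega\sin(z\cdot Y)],\quad\mathbb E[\mathbb 1_\Omega Y_i\cos(z\cdot Y)],\quad\mathbb E[\mathbb 1_\Omega Y_iY_j\sin(z\cdot Y)]\ =\ O\big((1+|z|)^3/\sqrt h\big).
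\end{aligned}\tag{3}
$$

③ **The second run.** Condition on a first run in $\Omega$. By (1), $\sqrt h(\widehat p-p)=W+\sqrt{k/h}\,G$, where $y=Y/\sqrt h$ and
$$
W_x=Y_x+\frac{M^{(2)}_x-T^{(2)}_xy_x}{2\sqrt h\,\lambda_B(p+y)_x}.
$$
The plan $\mu_2$ is smooth in $y$. At $y=0$ it equals $2\lambda-\nu$, which is a flow for $p$ close to $\lambda$. Also, $\sqrt h(W-Y)$ is a linear function of $N^{(2)}$ whose coefficients are smooth in $y$. Lemma 2 and Taylor expansion in $y$ give the conditional cumulants
$$
\begin{aligned}
\mathbb E[W\mid Y]&=\Xi Y+h^{-1/2}Q_2(Y)+O\big((1+|Y|)^3/h\big),\\
\operatorname{Cov}(W\mid Y)&=\mathsf C_2+h^{-1/2}\mathsf C'(Y)+O\big((1+|Y|)^2/h\big),\\
\operatorname{cum}_3(\xi\cdot W\mid Y)&=h^{-1/2}\kappa_2(\xi)+O\big(|\xi|^3(1+|Y|)/h\big).
\end{aligned}
$$
The maps $\mathsf C'$, $Q_2$ and $\kappa_2$ are real homogeneous polynomials of degrees one, two and three, with bounded coefficients. The leading terms are
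$$
\Xi=\bigoplus_{x\in\mathcal N}\frac{\nu_x}{2\lambda_x}I,\qquad\mathsf C_2=\bigoplus_{x\in\mathcal N}\frac{2\lambda_x-\nu_x}{4\lambda_x^2}\,\Sigma_x .
$$
The matrix $\mathsf C_2$ is uniformly positive definite on $H$.

For $\xi\in H$ with $|\xi|\le c_1\sqrt h$, the higher cumulants contribute $O(|\xi|^4/h)$ to the logarithm of the characteristic function. If $c_1$ is small, it follows that $|\mathbb E[e^{i\xi\cdot W}\mid Y]|\le e^{-c|\xi|^2}$ in this range. In the same range,
$$
\mathbb E[e^{i\xi\cdot W}\mid Y]=e^{i\xi\cdot\Xi Y-\xi^\top\mathsf C_2\xi/2}\big(1+h^{-1/2}\Pi\big)+O\big(h^{-1}(1+|Y|)^6e^{-c|\xi|^2}\big),
$$
where
$$
\Pi=i\,\xi\cdot Q_2(Y)-\tfrac12\xi^\top\mathsf C'(Y)\xi-\tfrac i6\kappa_2(\xi).
$$
For $|\xi|\le h^{1/6}$ this is Taylor's formula for the exponential. For larger $\xi$, both sides are absorbed by the error term after decreasing $c$.

The real part of $e^{i\xi\cdot\Xi Y}\Pi$ is a combination of the three odd expressions in (3), taken at $z=\Xi\xi$, with coefficients polynomial in $\xi$. Moreover,
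$$
\Xi\,\mathsf C_1\,\Xi+\mathsf C_2=\bigoplus_{x\in\mathcal N}\frac{\Sigma_x}{2\lambda_x}=:\mathsf C_\star .
$$
Averaging over $Y$ with (3) gives
$$
\operatorname{Re}\mathbb E[\mathbb 1_\Omega e^{i\xi\cdot W}]=e^{-\xi^\top\mathsf C_\star\xi/2}+O\big(h^{-1}e^{-c|\xi|^2}\big),\qquad|\xi|\le c_1\sqrt h .\tag{4}
$$

④ **Inversion.** Let $r=\sqrt h\,\epsilon\le\sqrt{\tau(p)}$. The indicator of the ball $\{u\in H:\|u\|\le r\}$ has a bounded Fourier transform. This transform is real because the ball is symmetric. So only the real part (4) enters the inversion formula for $\mathbb P(\Omega,\ \|W+\sqrt{k/h}\,G\|\le r)$.

The Gaussian term multiplies the characteristic function by $e^{-k|\xi|^2/(2h)}$. Frequencies $|\xi|>c_1\sqrt h$ contribute at most $Ch^{d/2}e^{-ck}$, which is $O(1/n)$ because $k/\log n\to\infty$. On the remaining frequencies, removing this factor costs $O(k/h)$. The centered Gaussian law with covariance $\mathsf C_\star$ gives the ball mass $F_p(2r^2\lambda)$. Therefore
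$$
\mathbb P(\|\widehat p-p\|\le\epsilon)\ge F_p(2h\epsilon^2\lambda)-Ck/n .
$$
Here we used that, on the event considered, (1) lies in $p+H$ close to $p$ and is thus a kernel.

Take $\epsilon^2=\tau(p)/(n-Kk)$ and note that $2h\ge n-3k$. The function $t\mapsto F_p(t\,\tau(p)\lambda)$ equals $1-\delta$ at $t=1$ and has positive derivative there. For fixed $K>3$ and large $n$, the success probability is at least
$$
1-\delta+\big(c(K-3)-C\big)k/n,
$$
where $c$ and $C$ do not depend on $K$. A large enough $K$ gives $\Delta_n(p)\le Kk$. ∎

The lower bounds follow from a second-order form of the Bayesian argument for local minimax bounds (Hájek, 1972). From here to the end of this appendix, $N$ and $T$ count all $n$ steps.

**Lemma 3.** Let $U$ be an open ball in a communicating face, and suppose that $\tau$ is smooth on a neighborhood of its closure in that face. There are $\kappa,c,C>0$ with the following property.

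Call a history *starved* if $T_x<\kappa n$ for some noisy $x$. Set $R=n$ on starved histories. On other histories, let $R$ be the number of steps spent on deterministic self-loops. For every prior density $w=\psi^2$ with $\psi\in C_c^\infty(U)$, there is $C_w$ such that, for all $n$, all $|g|\le n/2$ and all strategies,
$$
\mathbb P_w\Big(\|\widehat p-q\|\le\sqrt{\tfrac{\tau(q)}{n-g}}\Big)\le1-\delta+\frac{C_w+Cg_+-cg_--c\,\mathbb E_wR}{n}.
$$
Here $q\sim w$ and $g_\pm=\max(\pm g,0)$. The constants $\kappa,c,C$ do not depend on $w$.

**Proof.** By enlarging $C_w$, we may assume that $n$ is large. By conditioning on its random seed, we may assume that the strategy is deterministic. Each history it can produce then has probability $q^N=\prod_{x,j}q_x(j)^{N_x(j)}$.

In each row of $\widehat p$, move any mass outside the support of the face onto that support. This does not increase the distance to any kernel of the face. So we may assume $\widehat p-q\in H$.

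Choose concentric balls $U\Subset U'\Subset U''$ whose closures lie in the region where $\tau$ is smooth. Set $r(q)=\sqrt{n\tau(q)/(n-g)}$. On $U''$, the functions $r$ and $1/r$ and the first two derivatives of $r$ are uniformly bounded. For each history, define
$$
\mathcal I=\{q\in U'':\sqrt n\,\|\widehat p-q\|\le r(q)\},\qquad I_1=\int_{\mathcal I}w\,q^N,\quad I_2=\int w\,q^N,\quad I_3=\int_{U''}q^N .
$$
Summed over histories, these integrals give the success probability, one, and the volume of $U''$. It therefore suffices to prove
$$
I_1\le\Big(1-\delta+\frac{C+Cg_+-cg_--cR}n\Big)I_2+\frac{C_w}nI_3\tag{5}
$$
outside a set of histories of $\mathbb P_w$-probability $O(1/n)$.

① **Starved histories.** Let $T_x<\kappa n$ with $x$ noisy. Consider the lines along which mass moves between two fixed successors of $x$. Each such line meets $\mathcal I$ in a set of length at most $C/\sqrt n$.

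On one line, put $l=\log q^N$ and $\varphi=\psi e^{l/2}$. On $U$ we have $|l''|\le CT_x\le C\kappa n$. Integrating the identity
$$
4\varphi'^2-(\varphi^2)''=e^l\big(2\psi'^2-2\psi\psi''-\psi^2l''\big)
$$
gives $\int\varphi'^2\le C\kappa n\int\varphi^2+C_w\int_Ue^l$. Since $\sup\varphi^2\le(\int\varphi^2\int\varphi'^2)^{1/2}$, we also have
$$
\int_{\mathcal I}\varphi^2\le\frac{1-\delta}4\int\varphi^2+\frac Cn\int\varphi'^2 .
$$
Choose $\kappa$ small, independently of $w$, and integrate over the lines. This gives $I_1\le\frac{1-\delta}2I_2+C_wI_3/n$, which implies (5) whenever $c\le(1-\delta)/3$.

② **Expansion of the posterior.** Now take a history that is not starved. Let $\bar p$ be its empirical kernel, with deterministic rows set to their known values. Hoeffding's inequality and a union bound over sample sizes show that such histories with $\bar p\notin U'$ have probability at most $Cne^{-cn}$. So assume $\bar p\in U'$. Write $q=\bar p+u/\sqrt n$, $\bar w=w(\bar p)$, and
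$$
\gamma(u)=\exp\Big(-\frac12\sum_{x\in\mathcal N}\frac{T_x}n\sum_j\frac{u_x(j)^2}{\bar p_x(j)}\Big),
$$
where $j$ ranges over the support of row $x$. Up to normalization, $\gamma$ is the density on $H$ of $(Z_x/\sqrt{T_x/n})_x$ under $\bar p$. For all $u\in H$,
$$
w(q)\,q^N/\bar p^N=\gamma(u)\big(\bar w+n^{-1/2}P(u)\big)+O_w\big(n^{-1}e^{-c|u|^2}\big).\tag{6}
$$
Here $P(u)$ is $\nabla w(\bar p)\cdot u$ plus $\bar w$ times a cubic form with bounded coefficients. For $|u|\le n^{1/6}$, (6) is Taylor's formula. For larger $u$, both sides are absorbed by the error term, because Pinsker's inequality gives $q^N/\bar p^N\le e^{-\kappa|u|^2/2}$ on the support of $w$.

The polynomial $P$ is odd. Since $w=\psi^2$, its coefficients are $O_w(\sqrt{\bar w})$. Divide $I_1,I_2,I_3$ by $\bar p^Nn^{-d/2}$, keeping their names. Then
$$
I_2=\bar w\int\gamma+O_w(1/n),\qquad I_3\ge c .
$$

③ **Shifting the estimate gains only $O(1/n)$.** Put $\alpha=\sqrt n(\widehat p-\bar p)$, $\bar r=r(\bar p)$, and $\Phi(\alpha)=\int_{\|u-\alpha\|\le\bar r}\gamma$. The parameters $(\bar p,(T_x/n)_{x\in\mathcal N},\bar r)$ lie in a compact set, so $\Phi(0)\ge c$. We claim that
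$$
I_1\le\bar w\,\Phi(0)+C_w/n .\tag{7}
$$

In the coordinates $u$, the set $\mathcal I$ lies within a bounded distance of $\alpha$. If $|\alpha|$ exceeds a large constant $\alpha_0$, then (6) gives
$$
I_1\le\bar w\,\Phi(0)/2+C_w\sqrt{\bar w/n}+C_w/n,
$$
and (7) follows from the arithmetic-geometric mean inequality.

Let $|\alpha|\le\alpha_0$. Write $u=\alpha+t\omega$ with $\|\omega\|=1$, so that $du=t^{d-1}dt\,d\sigma(\omega)$ for an even measure $\sigma$. The condition defining $\mathcal I$ is $t\le r(\bar p+(\alpha+t\omega)/\sqrt n)$. Its right side has $t$-derivative $O(n^{-1/2})$, so the condition has the form
$$
t\le\bar r+n^{-1/2}\nabla r(\bar p)\cdot(\alpha+\bar r\omega)+O(1/n).
$$
Consequently $I_1=\bar w\,\Phi(\alpha)+n^{-1/2}\Phi_1(\alpha)+O_w(1/n)$, where
$$
\Phi_1(\alpha)=\int_{\|u\|\le\bar r}(\gamma P)(\alpha+u)\,du+\bar w\,\bar r^{\,d-1}\int\gamma(\alpha+\bar r\omega)\,\nabla r(\bar p)\cdot(\alpha+\bar r\omega)\,d\sigma(\omega).
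$$
Both integrands are odd when $\alpha=0$. Hence $\Phi_1(0)=0$ and $|\Phi_1(\alpha)|\le C_w\sqrt{\bar w}\,|\alpha|$.

The function $\Phi$ is smooth, even and log-concave, so it is nonincreasing along rays. After whitening, its second derivative at zero in any direction is a positive multiple of $\int(t^2-1)e^{-t^2/2}s(t)\,dt$. Here $s(t)$ is the Gaussian measure of the section of the ball at height $t$. The function $s$ is even, log-concave and compactly supported. It is therefore nonincreasing in $|t|$ and nonconstant. Replacing $s(t)$ by $s(t)-s(1)$ leaves the integral unchanged and shows that it is negative.

By compactness, $\Phi(\alpha)\le\Phi(0)-c|\alpha|^2$ for $|\alpha|\le\alpha_0$. Now (7) follows from
$$
-c\,\bar w|\alpha|^2+C_w\sqrt{\bar w/n}\,|\alpha|\le C_w^2/(4cn).
$$
Since $\Phi(0)/\int\gamma=F_{\bar p}(\bar r^2T/n)$, we have proved
$$
I_1\le F_{\bar p}\Big(\frac{\tau(\bar p)\,T}{n-g}\Big)I_2+\frac{C_w}nI_3 .\tag{8}
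$$

④ **The counts are almost a flow.** Because $T_x\bar p_x=N_x$, the vector $T$ satisfies the flow equations for $\bar p$, except for one unit at the initial state and one at the final state. Delete the $R$ self-loop steps. Add the expected counts, under $\bar p$, of the uniform policy run from the final state until it hits the initial state.

The result is a flow that dominates $T$ on $\mathcal N$. Its mass is at most $n_1=n-R+C_0$, where $C_0$ depends only on $U'$. By Proposition 1,
$$
F_{\bar p}(\tau(\bar p)T/n_1)\le1-\delta .
$$
Both $n_1/n$ and $(n-g)/n$ lie in $[\min(\kappa,1/2),2]$. On this interval, Proposition 1 and compactness show that $t\mapsto F_{\bar p}(\tau(\bar p)T/(tn))$ has derivative in $[-C,-c]$. The coefficient of $I_2$ in (8) is thus at most $1-\delta+\max(Cy,cy)$, where $y=(C_0+g-R)/n$. This proves (5). ∎

**Proof of Theorem 2.** For fixed $n$ and $g$, the set $\{q:\Delta_n(q)\le g\}$ is closed in the face. Indeed, $\tau$ is continuous by Lemma 1(i), the probabilities of histories are continuous, and the probability of a closed ball is upper semicontinuous in its center and radius. By Baire's theorem, an eventual overhead bound that holds at every point of an open set holds on some ball with a common constant and a common threshold for $n$.

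(a) Every point of $U$ has a basis, and there are finitely many possible bases. So some $B$ is a basis on a set that is dense in an open subset of $U$. On that subset, $\tau=\tau_B$ by continuity. By Lemma 1(ii), $U$ therefore contains a ball to which Lemma 3 applies.

Fix a prior on that ball and take $g=-K$ with $cK>C_w$. The Bayes success probability is below $1-\delta$, so some $q$ has $\Delta_n(q)>-K$. If the second assertion failed, Baire's theorem would give a ball on which $\Delta_n\le-g_n$ uniformly for large $n$. This contradicts the first assertion.

(b) Let $x_0$ be a pair at state 1. Let $q^\theta$ be the kernel in which $x_0$ moves to state 2 with probability $\theta$, and the other three pairs have switching probabilities $q\in(1/3,2/3)^3$. These MDPs have $D\le3$. When $\theta=0$, the pair $x_0$ is a deterministic self-loop. On both faces, $\theta=0$ and $0<\theta<1$, the set of noisy pairs is a basis everywhere. So $\tau$ is smooth on both.

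Suppose a strategy has overhead $O(k_n)$ everywhere. Restrict $n$ to an infinite set on which $k_n=O(\log n)$. By Baire's theorem, there are a ball $U$ and a constant $K$ with $\Delta_n(q^0)\le K\log n$ for all $q\in U$ and all large $n$. Lemma 3 with $g=K\log n$ gives
$$
\mathbb E_wT_{x_0}\le\mathbb E_wR\le K_1\log n\tag{9}
$$
for every admissible prior $w$ on $U$ and all large $n$. The constant $K_1$ does not depend on $w$.

Choose $\theta_0>0$ with $(1-\theta_0)^{2K_1}\ge e^{-1/2}$. By Baire's theorem again, the overhead is uniformly $O(\log n)$ on a ball inside $U\times(0,\theta_0)$. Take an admissible product prior $w\otimes w'$ supported in that ball. Lemma 3, now on the full face, gives $\mathbb E_{w\otimes w'}R=O(\log n)$.

On the other hand, every history that is possible under $q^0$ has its probability multiplied by $(1-\theta)^{T_{x_0}}$ under $q^\theta$. By (9) and Markov's inequality,
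$$
\mathbb P_{w\otimes w'}(T_{x_0}\le2K_1\log n)\ge\tfrac12n^{-1/2}.
$$
On the full face $x_0$ is noisy, so these histories are starved. Hence $\mathbb E_{w\otimes w'}R\ge\sqrt n/2$, a contradiction.

(c) Repeat the argument leading to (9) with $k_n$ in place of $\log n$. For each large $n$, it gives $q$ with $\mathbb E_{q^0}T_{x_0}\le K_1k_n$ and $\epsilon_n(q^0)\le C/\sqrt n$. We may assume $K_1\ge1$. Set $\theta=(1-2\delta)/(2K_1k_n)$.

Couple the runs under $q^0$ and $q^\theta$ until $x_0$ first changes the state. They differ with probability at most $\theta\,\mathbb E_{q^0}T_{x_0}\le1/2-\delta$. So under $q^\theta$, the estimate is within $C/\sqrt n$ of $q^0$ with probability at least $1/2>\delta$. Since $\|q^\theta-q^0\|\ge\theta/2$, we obtain $\epsilon_n(q^\theta)\ge\theta/2-C/\sqrt n\ge c/k_n$. ∎

## C Proofs in Sect. 4

**Proof of Theorem 3.** In this appendix, $c$ and $C$ are absolute constants. The error never exceeds 2, so we may assume that $\rho n$ exceeds $D^3S^4A$ times a sufficiently large polylogarithmic factor. We use five events, (E1) to (E5), each of which fails with probability at most $\delta'$.

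① **The pilot.** The guarantee of GOSPRL gives **(E1)** $b\ge\rho n/\widetilde O(DSA)$. Also $b\le n/(SA)$.

The Chernoff bound, the inequality $\mathrm{kl}(a,a')\ge(\sqrt a-\sqrt{a'})^2$, and a union bound over $x$, $j$ and $b$ give **(E2)**
$$
\Big|\sqrt{p^0_x(j)}-\sqrt{p_x(j)}\Big|\le e_0:=C\sqrt{\ell/b}\qquad\text{for all }x,j .
$$
Consequently $\|p^0_x-p_x\|_1\le2\sqrt S\,e_0\le1/(4D)$.

Fix a target state. The optimal hitting-time function of $p$ is bounded by $D$ and has drift $-1$ under its shortest-path policy. Under $p^0$ its drift is at most $-3/4$, so $D_0\le4D/3$. In the same way, the shortest-path policies of $p^0$ have expected duration at most $3D_0/2$ under $p$, so $D\le3D_0/2$.

By our assumption on $n$, it follows that $\zeta\le1/8$ and $f\ge\rho n/\widetilde O(DS^2A)\ge1$. For large $C_1$, we also have $\sum_xu_x\le n'+2SAf\le n$.

② **The quotas are filled in time.** Condition on the pilot, and draw in advance the $u_x$ successors to be recorded for each pair $x$. They form a directed multigraph on the states. Call in-degree minus out-degree the *excess* of a state, and let $I$ be the sum of the positive excesses.

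Multinomial concentration gives **(E3)** $\|N_x-u_xp_x\|_1\le C\sqrt{S\ell u_x}$ for all $x$. Since $m$ is a flow for $p^0$ and $SA\le n/b$,
$$
I\le\sum_x\Big(\|N_x-u_xp_x\|_1+u_x\|p_x-p^0_x\|_1+2(u_x-m_x)\Big)\le Cn\sqrt{S\ell/b}+4SAf .
$$

Each repetition of step 3 removes a trail from the graph. The trail starts at the current target $s$ and ends at a state $s'$ with no outgoing edge left. If $s'=s$, the target is finished and no excess changes. If $s'\ne s$, the excess of $s'$ was positive and falls by one, while that of $s$ rises by one.

So the total positive excess never increases. While $s$ is the target, each open trail lowers the total positive excess of the other states by one. There are therefore at most $I+1$ repetitions per target, and at most $S(I+1)$ in all.

There are also at most $n$ trips. Markov's inequality, applied over successive blocks of $\lceil 3D_0\rceil$ steps, gives **(E4)**: every trip takes at most $CD_0\ell$ steps. For large $C_1$, the total time is at most
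$$
\rho n/8+n'+2SAf+CD_0\ell S(I+1)\le\rho n/4+n'+\zeta n=n .
$$

③ **Gaussian approximation.** The theorem of Komlós et al. (1975) couples the empirical process of $u$ uniform variables with a Brownian bridge. Their supremum distance exceeds $(C\log u+t)/\sqrt u$ with probability at most $Ce^{-ct}$. Take increments over consecutive intervals of lengths $p_x(j)$. This yields independent vectors $Z_x$ with covariances $\Sigma_x(p)$ such that **(E5)**
$$
\|\widehat p_x-p_x-Z_x/\sqrt{u_x}\|_1\le CS\ell/f\qquad\text{for all }x .
$$

To compare $p$ with $p^0$, realize the Gaussian vector of any kernel $q$ as
$$
Z_x(q)=\sqrt{q_x}\odot G_x-q_x\,(\sqrt{q_x}\cdot G_x),
$$
where $G_x$ is standard Gaussian in $\mathbb R^S$ and $\odot$ is the entrywise product. By (E2), $\|Z_x(p)-Z_x(p^0)\|_1\le4Se_0\|G_x\|_\infty$. Set $\iota=CS\ell/\sqrt{bf}$. A union bound on the $G_x$ shows that, for every $\widetilde m\ge0$ and every level $\alpha$,
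$$
Q_p(\widetilde m,\alpha+\delta')\le Q_{p^0}(\widetilde m,\alpha)+\iota,\qquad Q_{p^0}(\widetilde m,\alpha+\delta')\le Q_p(\widetilde m,\alpha)+\iota .\tag{10}
$$

④ **Comparison with the optimum.** Let $\delta_2=\delta-7\delta'=\delta(1-1/n)$, and let $\tau_2$ be the value of $(\star)$ for $p$ at level $\delta_2$. Define $z_\alpha$ by $\mathbb P(|Z_0|>z_\alpha)=\alpha$. The S-inequality gives $\tau_2\le(z_{\delta_2}/z_\delta)^2\tau$. Since $e^{z^2/2}\,\mathbb P(|Z_0|>z)$ is decreasing, $z_{\delta_2}^2-z_\delta^2\le2\log(\delta/\delta_2)$. Together with $z_\delta>0.67$, this gives $\tau_2\le(1+C/n)\tau$.

Scale a flow attaining $\tau_2$ to mass $n''=n'-\zeta n\ge n/2$, and call it $m^*$. Under $p^0$, its total positive imbalance is at most $2\sqrt S\,e_0n$. Route this imbalance to the states in deficit by adding expected counts of shortest paths in $p^0$. The added mass is at most $2D_0\sqrt S\,e_0n\le\zeta n$. After scaling up, we obtain a flow for $p^0$ of mass $n'$ that dominates $m^*$.

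The optimality of $m$, the monotonicity of $Q$, and two applications of (10) now give
$$
Q_p(m,\delta-5\delta')\le Q_{p^0}(m^*,\delta-6\delta')+\iota\le\sqrt{\tau_2/n''}+2\iota .
$$
Since $u_x\ge m_x+f$, adding the five failure probabilities shows that, with probability at least $1-\delta$,
$$
\|\widehat p-p\|\le\Big(1+\frac\rho4+2\zeta+\frac Cn\Big)\sqrt{\frac\tau n}+2\iota+\frac{CS\ell}f .
$$
By Proposition 2, $\tau=\widetilde O(DS^2A)$. Therefore $\zeta\sqrt{\tau/n}=\widetilde O(D^2S^3A/(\sqrt\rho\,n))$. The terms $n^{-1}\sqrt{\tau/n}$, $\iota$ and $S\ell/f$ are all $\widetilde O(DS^3A/(\rho n))$. This proves the theorem. ∎
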